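# An edge criterion for optimal Sobolev regularity of mixed boundary value problems in non-polyhedral composite bodies

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 35J25, 35B65, 35R05, 49K20.

*Key words and phrases.* Mixed boundary conditions, discontinuous coefficients, optimal elliptic regularity, edge singularities, optimal control.

**Abstract.** In this paper we determine when $-\nabla\cdot\kappa\nabla+1:W^{1,q}_\Gamma\to W^{-1,q}_\Gamma$ is an isomorphism for a large class of composite bodies in dimension $d\ge3$. The domain is Lipschitz, $\kappa$ is symmetric and piecewise uniformly continuous, and the Dirichlet part has uniformly positive density. We suppose that the geometry is *tame*, that is, almost conical at all but boundedly many scales. This admits finite unions of $C^1$-images of semialgebraic sets and of convex surfaces, with arbitrary tangencies. For such bodies we express the exact range of $q$ through the singular exponents of the blow-up cones. In particular, some $q>3$ is admissible if and only if every blow-up edge has exponent larger than $1/3$. This equivalence persists for Dirichlet parts which merely have a cone property. In that case we require that along their rim, away from finitely many points, $\kappa$ is continuous and the domain is convex up to a $C^1$ change of variables.

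## 1. Introduction

In this paper we characterize the validity of a hypothesis on which much of the optimal control theory for nonsmooth three-dimensional problems depends: the operator $-\nabla\cdot\kappa\nabla+1$ with mixed boundary conditions should map $W^{1,q}_\Gamma(\Omega)$ isomorphically onto $W^{-1,q}_\Gamma(\Omega)$ for some $q>3$. Krumbiegel and Rehberg [16, Assumption 2.6] build their second order theory for state constrained parabolic problems on it. It is also used for the thermistor problem [12] and for quasilinear equations [13]. In general one only has some $q>2$, by Gröger's theorem [9].

Three groups of results go further. The first treats polyhedral structures by the method of Kondrat'ev [15]; see Dauge [4] and Maz'ya and Rossmann [18]. The sufficient condition that all edge exponents exceed $1/3$ was established for Dirichlet problems on heterogeneous polyhedra by Maz'ya, Elschner, Rehberg and Schmidt [17]. Mixed model problems and Neumann vertices followed in [11] and [10].

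The second group transfers such models to curved geometries by local charts; see [16, Theorem 5.8] and Disser, Kaiser and Rehberg [5]. The geometry must then match a model from a given list, since a general Lipschitz chart creates uncontrolled discontinuities of the coefficient [16, Remark 5.20].

The third group uses harmonic analysis and concerns one material. Mitrea and Mitrea [19] assume that the two boundary parts meet at an angle strictly below $\pi$. For almost flat boundaries, Choi, Dong and Li [3] reach $q<4$ if the rim of the Dirichlet part is almost flat too. For a Lipschitz rim, Dong and Li [6] reach $q<2d/(d-1)$, which means $q<3$ in three dimensions.

Our results differ from these in three respects.

- They are necessary and sufficient. For tame geometries, Theorem 2.7 gives the exact range of $q$ in every dimension $d\geq3$.
- They need no list of models. Any finite number of anisotropic materials is allowed. Interfaces may touch each other and the boundary tangentially, and convex surfaces may have infinitely many edges.
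- By Theorem 2.8, the criterion for $q>3$ survives for Dirichlet parts with a merely Lipschitz rim, under the convexity condition in Assumption 2.4. In particular, some $q>3$ is admissible on every bounded convex domain with $\kappa\in C(\overline\Omega)$ and such a Dirichlet part.

The edges in the criterion are blow-up limits and need not be edges of the body, see Example 6.3. General Lipschitz graphs are not tame, so we do not recover the theorems in [7, 14, 19]. They can, however, be combined with ours (Remark 6.4).

The proof uses neither weighted spaces nor the Mellin transform. We sum powers of the oscillation of a solution over small cubes and control this sum from one scale to the next. Several ideas are borrowed. The counting of non-conical scales and the splitting of cones come from the quantitative stratification of Cheeger and Naber [2]. The step from local to global estimates is due to Caffarelli and Peral [1] and Shen [21]. For rough rims we use Savaré's translation argument [20] and, as Jerison and Kenig [14] did for the Dirichlet problem, pass beyond $q=3$ by means of Hölder continuity. Translations do not preserve a wedge, so we apply them to a Newtonian potential which dominates the solution.

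The next section contains the assumptions and the main theorems. Section 3 studies local solutions and their limits. Necessity is proved in Section 4 and sufficiency in Section 5. Section 6 gives explicit consequences and returns to the control problem. In the appendix we verify tameness for concrete sets.

## 2. Setting and main results

### 2.1. Notations and assumptions

Let $d\ge3$, and let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain in the weak sense: its boundary can be flattened locally by bi-Lipschitz charts. Let $D\subset\partial\Omega$ be closed, possibly empty, and put $\Gamma=\partial\Omega\setminus D$. Balls are open, $B_r=B(0,r)$, and $\operatorname{dist}(x,\emptyset)=\infty$.

The space $W^{1,q}_\Gamma$ is the closure of $C_0^\infty(\mathbb R^d\setminus D)|_\Omega$ in $W^{1,q}(\Omega)$, and $W^{-1,q}_\Gamma$ is the dual of $W^{1,q'}_\Gamma$. We call $q\in(1,\infty)$ *regular* if
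$$-\nabla\cdot\kappa\nabla+1:W^{1,q}_\Gamma\to W^{-1,q}_\Gamma$$
is a topological isomorphism. The following assumption is in force throughout.

**Assumption 2.1.**

i) *$\kappa$ is measurable, bounded, real symmetric and uniformly elliptic on $\Omega$. We extend it by zero.*

ii) *There is $c>0$ with $\mathcal H^{d-1}(D\cap B(x,r))\ge cr^{d-1}$ for all $x\in D$ and $r\le1$.*

iii) *There are a compact porous set $S\supset\partial\Omega$ and a modulus of continuity $\omega$ such that $\kappa$ has modulus $\omega$ on every ball contained in $\Omega\setminus S$.*

*Porous* means that every ball of radius $r\le1$ contains a ball of radius $cr$ which misses $S$. The set $S$ only has to cover the boundary and the material interfaces, and it may leave $\overline\Omega$. By symmetry, $q$ is regular if and only if $q'$ is.

For closed sets $E\subset\mathbb R^d$ put
$$E_{x,r}=\frac{E-x}{r},\qquad \delta_E=\min\{1,\operatorname{dist}(\cdot,E)\},\qquad \mathfrak d(E,E')=\sup_y2^{-|y|}|\delta_E(y)-\delta_{E'}(y)|.$$
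The metric $\mathfrak d$ induces Kuratowski convergence and makes the closed sets, including $\emptyset$, a compact space. A *cone* is a set, possibly empty, which is invariant under all dilations $y\mapsto ty$, $t>0$.

**Definition 2.2.** *$E$ is $\eta$-conical at $(x,r)$ if $E_{x,r}$ has $\mathfrak d$-distance at most $\eta$ from a closed cone. $E$ is tame if for every $\eta>0$ there is $N$ such that, for every $x\in\mathbb R^d$, the set $E$ is $\eta$-conical at $(x,2^{-j})$ for all but at most $N$ indices $j\in\mathbb N$.*

**Proposition 2.3.** *Let each of $E_1,\dots,E_m$ be a compact semialgebraic set, a compact convex set, or the boundary of a compact convex set. Let $\Phi_i$ be a $C^1$-diffeomorphism defined near $E_i$. Then $\bigcup_i\Phi_i(E_i)$ is tame. It is porous if no $E_i$ has interior points.*

The proof is postponed to the appendix. No condition is imposed on the mutual position of the pieces.

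Next we describe rough Dirichlet parts. Let $\Phi$ be a $C^1$-diffeomorphism of $\mathbb R^d$, $L>0$ and $\vartheta\in(0,\pi/2)$. A closed set $E\subset\partial\Omega$ is *of convex type in the open set $U$, with data $(\Phi,L,\vartheta)$*, if $\kappa$ has modulus $\omega$ on $\Omega\cap U$ and
$$\Omega\cap U=\Phi(\{y_d>\varphi(y')\})\cap U,\qquad E\cap U=\Phi(\{(y',\varphi(y')):y'\in E'\})\cap U .$$
Here $\varphi:\mathbb R^{d-1}\to\mathbb R$ has to be convex and $L$-Lipschitz. The set $E'\subset\mathbb R^{d-1}$ has to be closed, and each of its points has to be the vertex of an infinite circular cone of half-angle $\vartheta$ contained in $E'$. Examples are $\emptyset$, $\mathbb R^{d-1}$, and finite unions of rotated Lipschitz epigraphs.

**Assumption 2.4.** *$S$ is tame, and $D=D_1\cup D_2$ with closed sets $D_1,D_2$, where $D_1$ is tame. Let $\Lambda$ be the boundary of $D_2$ within $\partial\Omega$. There are a finite set $P$, a constant $c>0$ and a finite list of data such that, for every $x\in\Lambda\setminus P$, the set $D_2$ is of convex type in $B(x,c\min\{1,\operatorname{dist}(x,P)\})$ with data from this list.*

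**Remark 2.5.** If $D$ is tame, we take $D_2=P=\emptyset$. The rim of $D_1$ may run along reentrant edges and material interfaces. The rough rim $\Lambda$ may meet convex edges in an arbitrary way, and it may cross reentrant edges and material interfaces transversally at the points of $P$.

### 2.2. Blow-up cones and their exponents

Let $x_n\in S\cap\overline\Omega$ and $r_n\to0$. Rescale by $x\mapsto(x-x_n)/r_n$, and denote the resulting objects by $\Omega_n,S_n,D_n,\kappa_n$. Along a subsequence,
$$\overline{\Omega_n}\to\overline{\Omega_\infty},\qquad S_n\to S_\infty,\qquad D_n\to D_\infty,\qquad \kappa_n\to\kappa_\infty\ \text{ in }L^1_{\rm loc}.\tag{2.1}$$
Indeed, the Arzelà–Ascoli theorem for the rescaled charts shows that $\Omega_\infty$ is $\mathbb R^d$ or the image of a half-space under a bi-Lipschitz map of $\mathbb R^d$. The set $S_\infty$ is porous, hence a null set. On each closed ball which misses $S_\infty$, the oscillation of $\kappa_n$ tends to zero. This gives the last convergence, and it shows that $\kappa_\infty$ is locally constant outside $S_\infty$.

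The density condition ii) passes to $D_\infty$, because in flattened coordinates Lebesgue measure is upper semicontinuous along convergent compact sets.

We call $\mathfrak B=(\Omega_\infty,S_\infty,D_\infty,\kappa_\infty)$ a *blow-up*. By a diagonal argument, the blow-ups form a compact set with respect to (2.1).

A function $u$ is a *solution in the ball $B$* if $\chi u\in W^{1,2}_\Gamma$ for all $\chi\in C_0^\infty(B)$ and
$$\int_\Omega\kappa\nabla u\cdot\nabla\zeta\,dx=0\qquad\text{for all }\zeta\in C_0^\infty(B\setminus D).$$
The same definition applies to rescalings and blow-ups.

**Definition 2.6.** *A blow-up $\mathfrak B$ is a $k$-cone if $S_\infty$ and $D_\infty$ are cones which are invariant under the translations from a $k$-dimensional subspace $V$. An edge is a $(d-2)$-cone. The exponent of a $k$-cone is*
$$\lambda(\mathfrak B)=\min\{1,\inf\operatorname{Re}z\},$$
*where $z$ runs through the complex numbers with $\operatorname{Re}z>0$ for which $\mathfrak B$ has a nonzero complex-valued solution in $\mathbb R^d$ with $u(ty)=t^zu(y)$ for all $t>0$.*

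Since $0\in S_\infty$, we have $k\le d-1$. Since $\kappa_\infty$ is locally constant outside $S_\infty$, both $\kappa_\infty$ and $\Omega_\infty$ inherit the invariances of $S_\infty$.

By Lemma 3.3 below, homogeneous solutions with $\operatorname{Re}z<1$ are constant along $V$. The exponent of an edge is therefore the classical singular exponent, truncated at $1$, of a planar transmission problem in sectors. It is found from an ordinary differential equation in the angle, as in [17].

### 2.3. The main theorems

**Theorem 2.7.** *Let Assumption 2.1 hold, and let $S$ and $D$ be tame. A number $q\ge2$ is regular if and only if*
$$\lambda(\mathfrak B)>1-\frac{d-k}{q}\qquad\text{for every $k$ and every $k$-cone }\mathfrak B.\tag{2.2}$$

**Theorem 2.8.** *Under Assumptions 2.1 and 2.4 the following are equivalent.*

i) *There is $q_0>3$ such that all $q\in[q_0',q_0]$ are regular.*

ii) *The number $3$ is regular.*

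iii) *Every edge has exponent larger than $1/3$.*

## 3. Analysis of local solutions

### 3.1. Basic estimates

For $x\in\overline\Omega$ write $[v]_{p,r}=\big(r^{-d}\int_{\Omega\cap B(x,r)}|v|^p\big)^{1/p}$. Let $\operatorname{osc}(u;B)$ be the oscillation of $u$ over $\Omega\cap B$.

The following facts are classical after flattening the boundary and reflecting; see [8] and [22, Section 3]. Their constants depend only on the exponents, the charts and Assumption 2.1 i), ii). They hold for small radii in $\Omega$, and uniformly for all radii in all blow-ups.

First, there is $A\ge2$ such that
$$[v-c]_{s,r}\le Cr[\nabla v]_{t,Ar}\qquad\text{if }\tfrac1t-\tfrac1s<\tfrac1d,\tag{3.1}$$
with a suitable constant $c$. One may take $c=0$ if $B(x,r)$ meets $D$ and the trace of $v$ vanishes on $D$.

Secondly, solutions are continuous up to $\partial\Omega$ and vanish on $D$. There is $\alpha\in(0,1)$ such that
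$$\sup_{\Omega\cap B(x,r)}|u|+r[\nabla u]_{2,r}\le C[u]_{2,2r},\tag{3.2}$$
$$\operatorname{osc}(u;B(x,s))\le C(s/r)^\alpha\operatorname{osc}(u;B(x,r)),\qquad s\le r,\tag{3.3}$$
whenever $u$ is a solution in the larger ball. From (3.1) and (3.2) we obtain
$$\operatorname{osc}(u;B(x,r))\le Cr[\nabla u]_{2,2Ar}.\tag{3.4}$$

Finally, let $v\in W^{1,p}(\Omega)$ have bounded support, $1<p<\infty$. Then
$$v\in W^{1,p}_\Gamma\iff v|_D=0\ \text{ a.e.}\iff\int_{\{\operatorname{dist}(\cdot,D)<\varepsilon\}}|v|^p=O(\varepsilon^p).\tag{3.5}$$
Indeed, if the trace vanishes, (3.1) bounds the integral by $C\varepsilon^p\|\nabla v\|_p^p$. If the last condition holds, cutting $v$ off near $D$ gives a bounded family in $W^{1,p}_\Gamma$ which converges weakly to $v$.

We say that $(R_p)$ holds if there are $C,A_1,r_0$ such that
$$[\nabla u]_{p,r}\le C[\nabla u]_{2,A_1r}$$
for all $x\in\overline\Omega$, all $r\le r_0$ and all solutions $u$ in $B(x,A_1r)$.

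**Lemma 3.1.** *Let $p>2$, and suppose only Assumption 2.1 i), ii).*

i) *If $(R_p)$ holds, every $q\in[2,p)$ is regular.*

ii) *If $p$ is regular, $(R_p)$ holds.*

*Proof.* i) We use the following case of [21, Theorem 3.1]. Let $T$ be sublinear and bounded on $L^2(\mathbb R^d)$, and let $a_2>a_1>1$. Suppose that, for every ball $B$ and every bounded, compactly supported $F$ vanishing on $a_2B$, the $L^p$-mean of $TF$ over $B$ is at most a constant times its $L^2$-mean over $a_1B$. Then $T$ is bounded on $L^s$ for $2<s<p$.

Take $TF=|\nabla u|1_\Omega$, where $u\in W^{1,2}_\Gamma$ solves $\int_\Omega\kappa\nabla u\cdot\nabla\zeta=\int_\Omega F\cdot\nabla\zeta$ for all $\zeta\in W^{1,2}_\Gamma$. For small balls the hypothesis follows from $(R_p)$. For radii up to $\operatorname{diam}\Omega$ it follows by covering. If a larger ball meets $\Omega$, then $F=0$ on $\Omega$.

Now let $f\in W^{-1,q}_\Gamma$, and let $u\in W^{1,2}_\Gamma$ solve $-\nabla\cdot\kappa\nabla u+u=f$. Suppose $u\in W^{1,t}$ with $2\le t<q$. Then $u\in L^s$ for $s=\min\{q,td/(d-1)\}$. Thus $f-u\in W^{-1,s}_\Gamma$, and this functional annihilates constants if $D=\emptyset$. By Poincaré's inequality and the Hahn–Banach theorem, it is represented by a field $F\in L^s$. Hence $u\in W^{1,s}$.

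After finitely many steps $u\in W^{1,q}$, so $u\in W^{1,q}_\Gamma$ by (3.5). The open mapping theorem gives the assertion.

ii) Represent right hand sides as $\zeta\mapsto\int g\zeta+F\cdot\nabla\zeta$. By the Riesz–Thorin theorem, the solution map $(g,F)\mapsto(v,\nabla v)$ is bounded in $L^s$ for $2\le s\le p$.

Let $u$ be a solution in $B(x,Ar)$, and let $2\le t<s\le p$ with $1/t-1/s<1/d$. Take a cut-off $\chi\in C_0^\infty(B(x,r))$ which equals $1$ on $B(x,r/2)$. Take $c$ from (3.1), with $c=0$ if $B(x,r)$ meets $D$. Then $v=\chi(u-c)\in W^{1,2}_\Gamma$ has the right hand side
$$\zeta\mapsto\int_\Omega(u-c)\kappa\nabla\chi\cdot\nabla\zeta-(\kappa\nabla u\cdot\nabla\chi)\zeta+v\zeta .$$
Its norm in $W^{-1,s}_\Gamma$ is at most $Cr^{d/s}[\nabla u]_{t,Ar}$, by (3.1) and the embedding $L^{sd/(s+d)}\hookrightarrow W^{-1,s}_\Gamma$. Therefore $[\nabla u]_{s,r/2}\le C[\nabla u]_{t,Ar}$. Finitely many such steps lead from $2$ to $p$. □

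### 3.2. Solutions on cones

**Lemma 3.2.** *Let rescalings with $r_n\to0$, or blow-ups, converge to $\mathfrak B$ as in (2.1). Let $u_n$ be corresponding solutions in a ball $B$ with $|u_n|\le1$. Then there is a solution $u$ for $\mathfrak B$ in $B$ such that, along a subsequence, $u_n(y_n)\to u(y)$ whenever $\overline{\Omega_n}\ni y_n\to y\in B$.*

*Proof.* By (3.3), the $u_n$ are uniformly Hölder continuous on compact subsets of $B$. Extend them with the same Hölder bounds and apply the Arzelà–Ascoli theorem. The limit $u$ vanishes on $D_\infty\cap B$.

By (3.2), $1_{\Omega_n}\nabla u_n\rightharpoonup1_{\Omega_\infty}\nabla u$ in $L^2_{\rm loc}(B)$. So the cut-offs of $u$ belong to $W^{1,2}_\Gamma(\Omega_\infty)$ by (3.5). Every $\zeta\in C_0^\infty(B\setminus D_\infty)$ is a test function for $u_n$ when $n$ is large, and $\kappa_n\nabla\zeta\to\kappa_\infty\nabla\zeta$ in $L^2$. Hence the equation passes to the limit. □

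For a $k$-cone $\mathfrak B$, let $X$ be the space of bounded complex solutions in $B_1$ with $u(0)=0$, equipped with the supremum norm. It is a Banach space by (3.2). For $0<t\le1$ define $T_tu=u(t\,\cdot)$. These operators are contractions on $X$ with $T_sT_t=T_{st}$. For $t<1$ they are compact by (3.3).

**Lemma 3.3.** *Let $\mathfrak B$ be a $k$-cone with subspace $V$, and let $\sigma$ be the spectral radius of $T_{1/2}$.*

i) *$\lambda(\mathfrak B)=\min\{1,-\log_2\sigma\}\ge\alpha$. If $\lambda(\mathfrak B)<1$, the infimum in Definition 2.6 is attained.*

ii) *Homogeneous solutions with $0<\operatorname{Re}z<1$ are constant along $V$.*

iii) *If $k=d-1$, then $\lambda(\mathfrak B)=1$.*

*Proof.* i) A homogeneous solution of degree $z$ is an eigenvector of $T_{1/2}$ with eigenvalue $2^{-z}$.

Conversely, let $\sigma>0$. Then $T_{1/2}$ has an eigenvalue of modulus $\sigma$. Its eigenspace is finite dimensional and invariant under all $T_t$. It consists of uniformly continuous functions, so $t\mapsto T_t$ is continuous on it. Hence $T_t=t^G$ there, with a matrix $G$. An eigenvector of $G$ satisfies $T_tu=t^zu$ with $2^{-\operatorname{Re}z}=\sigma$, and it extends to a homogeneous solution in $\mathbb R^d$. By (3.3), $\operatorname{Re}z\ge\alpha$.

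ii) For $e\in V$, the difference quotients of $u$ in direction $e$ are solutions. They are bounded in $L^2_{\rm loc}$, hence locally uniformly bounded by (3.2). Thus $|\partial_eu|$ is bounded near $0$ and homogeneous of negative degree. So it vanishes.

iii) Here $S_\infty=V$, and $\kappa_\infty$ is constant on either side of $V$. A solution which is constant along $V$ is affine on either side. By ii), there is no degree with $0<\operatorname{Re}z<1$. □

**Lemma 3.4.** *Suppose that $\lambda(\mathfrak B)>\mu$ for all $k$-cones, where $\mu<1$. Then there are $\mu'>\mu$ and $C$ such that every solution in $B_1$ for every $k$-cone satisfies*
$$\operatorname{osc}(u;B_t)\le Ct^{\mu'}\operatorname{osc}(u;B_1),\qquad0<t\le1.\tag{3.6}$$

*Proof.* We may assume $\mu\ge0$. We claim that there is $m$ such that each $k$-cone satisfies $\|T_{2^{-j}}\|\le2^{-j\mu-1}$ for some $j\in\{1,\dots,m\}$.

Otherwise, choose for each $m$ a $k$-cone violating all these inequalities. A subsequence converges to a $k$-cone. By Lemma 3.2, the limit satisfies $\|T_{2^{-j}}\|\ge2^{-j\mu-1}$ for every $j$. Its exponent is then at most $\mu$ by Lemma 3.3 i), a contradiction.

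The semigroup property now gives $\|T_t\|\le Ct^{\mu+1/m}$ for all $k$-cones. Apply this to $u-u(0)$, which is a solution because either $D_\infty=\emptyset$ or $0\in D_\infty$. □

## 4. Necessity of the criterion

Tameness is not needed in this section.

**Proposition 4.1.** *If $q\ge2$ is regular, then (2.2) holds.*

*Proof.* Let $v$ be a real solution in $\mathbb R^d$ for a blow-up (2.1). We first show that $\nabla v\in L^q(\Omega_\infty\cap B_1)$. We may assume $q>2$, so that $(R_q)$ holds by Lemma 3.1.

Put $B=B_{A_1}$. Given $\varepsilon>0$, choose $\zeta\in C_0^\infty(\mathbb R^d\setminus D_\infty)$ with $\|\nabla(v-\zeta)\|_{L^2(\Omega_\infty\cap B)}\le\varepsilon$. For large $n$ the support of $\zeta$ misses $D_n$.

Let $Y_n$ be the closure of $C_0^\infty(B\setminus D_n)$ in $W^{1,2}(\Omega_n)$. Its elements vanish outside $B$, so (3.1) gives a Poincaré inequality on $Y_n$ which is uniform for large $n$. Let $z_n\in Y_n$ solve
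$$\int\kappa_n\nabla(\zeta+z_n)\cdot\nabla\psi=0\qquad\text{for all }\psi\in Y_n .$$
Then $\|z_n\|_{W^{1,2}(\Omega_n)}\le C\|\nabla\zeta\|_{L^2(\Omega_n\cap B)}$.

Extend $z_n$ and $\nabla z_n$ by zero. Along a subsequence they converge weakly in $L^2$ to $z$ and $\nabla z$, where $z\in W^{1,2}(\Omega_\infty)$ is supported in $\overline B$. The last bound in (3.5) is uniform in $n$ and passes to the limit. Hence $z\in W^{1,2}_\Gamma(\Omega_\infty)$, and $z$ is a test function for $v$. Consequently
$$c\|\nabla z\|_2^2\le\liminf_n\int\kappa_n\nabla z_n\cdot\nabla z_n=-\int\kappa_\infty\nabla\zeta\cdot\nabla z=\int\kappa_\infty\nabla(v-\zeta)\cdot\nabla z,$$
so $\|\nabla z\|_2\le C\varepsilon$.

The scale invariant estimate $(R_q)$ applies to $\zeta+z_n$. In the limit it gives
$$\|\nabla(\zeta+z)\|_{L^q(\Omega_\infty\cap B_1)}\le C\|\nabla\zeta\|_{L^2(\Omega_\infty\cap B)} .$$
Letting $\varepsilon\to0$ proves the claim.

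Now let $\mathfrak B$ be a $k$-cone with $\lambda=\lambda(\mathfrak B)<1$. By Lemma 3.3 there is a nonconstant solution $u$ for which $|\nabla u|$ is constant along $V$ and homogeneous of degree $\lambda-1$. The claim applies to the real and imaginary parts of $u$. Integrability in the $d-k$ variables orthogonal to $V$ forces $q(1-\lambda)<d-k$. For $\lambda=1$, (2.2) is trivial. □

## 5. Sufficiency of the criterion

### 5.1. An estimate along rough rims

The following lemma is needed only if $\Lambda\ne\emptyset$.

**Lemma 5.1.** *Let $G\subset\mathbb R^d$ be an unbounded convex domain. Let $u$ be a solution in $B_{16}$ for the Laplacian on $G$ with Dirichlet part $E\subset\partial G$, and let $|u|\le1$. Let $H$ be a hyperplane through $0$, and let $Z\subset H$ be a closed circular cone of half-angle $\vartheta$. Suppose that $0<s\le1/2$ and that finitely many points $x_j\in H\cap B_1$ satisfy:*

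- *$x_j+Z\subset E$ for all $j$;*
- *no $x_i$ lies in the relative interior of any $x_j+Z$;*
- *the balls $B(x_j,2s)$ are disjoint.*

*Then*
$$\sum_j\sup_{G\cap B(x_j,s)}|u|^2\le C(d,\vartheta)\,s^{3-d}\log^2(1/s).$$

*Proof. Step 1: a majorant.* Put $K=\bigcup_j(x_j+Z)$. Let $U(x)=\int|x-y|^{2-d}\,d\gamma(y)$ be the equilibrium potential of $K\cap\overline{B_4}$ in $\mathbb R^d$, and set $w_0=1-U$.

The function $w_0$ is subharmonic, takes values in $[0,1]$, and satisfies $\|\nabla w_0\|_2\le C$. It is harmonic outside $K$, and $w_0\ge1/2$ outside $B_8$. By Wiener's criterion it is continuous in $B_4$ and vanishes on $K\cap B_4$.

Since $G$ is convex and $\gamma$ is carried by $\overline G$, the outer normal $\nu$ satisfies
$$\partial_\nu w_0(x)=(d-2)\int\frac{(x-y)\cdot\nu(x)}{|x-y|^d}\,d\gamma(y)\ge0\qquad\text{a.e. on }\partial G\setminus K.\tag{5.1}$$

Take $\chi\in C_0^\infty(B_{16})$ with $0\le\chi\le1$ and $\chi=1$ on $B_8$. Choose $u_n\in C_0^\infty(B_{16}\setminus E)$ with $u_n\to\chi u$ in $W^{1,2}(G)$. The functions $\zeta_n=(u_n-2w_0)^+$ are Lipschitz and compactly supported in $B_{16}\setminus E$. So the equation, Green's formula and (5.1) give
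$$\int_G\nabla(u-2w_0)\cdot\nabla\zeta_n\le0 .$$
The $\zeta_n$ converge in $W^{1,2}(G)$ to $\zeta=(\chi u-2w_0)^+$, which equals $(u-2w_0)^+$ in $B_{16}$. Thus $\nabla\zeta=0$, and so $\zeta=0$. The same holds for $-u$. Therefore
$$|u|\le2w_0\qquad\text{in }G\cap B_{16}.\tag{5.2}$$

*Step 2: translations.* Let $w=\psi w_0$, where $\psi\in C_0^\infty(B_4)$ equals $1$ on $B_2$. Then $w$ is continuous, vanishes on $K$, and solves $-\Delta w=f$ outside $K$ with $\|f\|_2\le C$.

Let $e$ be the axis of $Z$ and $h>0$. Since $K+he\subset K$, the translate $w^h=w(\cdot+he)$ also vanishes on $K$. Hence $w-w^h\in W^{1,2}_0(\mathbb R^d\setminus K)$, and
$$\|\nabla(w-w^h)\|_2^2=2\int\nabla w\cdot\nabla(w-w^h)=2\int f(w-w^h)\le Ch.\tag{5.3}$$

*Step 3: summation.* Let $W=\bigcup_jB(x_j,2s)$. If two of these balls meet the same line parallel to $e$, then $x_i-x_j=te+b$ with $b\perp e$ and $|b|<4s$. The second hypothesis gives $|t|\le4s\cot\vartheta$. So $W$ meets each such line in a set of length at most $Cs$.

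Put $M_hg=h^{-1}\int_0^hg(\cdot+te)\,dt$. The Cauchy–Schwarz inequality on lines yields
$$\|M_hg\|_{L^2(W)}\le C(s/h)^{1/2}\|g\|_2 .$$
Take $g=\nabla w$ and note that $M_{2h}g-M_hg=\frac12M_h(g^h-g)$. By (5.3), each of the functions
$$g-M_sg,\qquad M_{2h}g-M_hg\quad(h\ge s),\qquad M_hg\quad(h\ge1)$$
has norm at most $Cs^{1/2}$ in $L^2(W)$. Telescoping over $h=s,2s,4s,\dots$ gives $\|\nabla w\|^2_{L^2(W)}\le Cs\log^2(1/s)$.

Finally, $w=w_0$ is subharmonic in $B(x_j,2s)$ and vanishes on $x_j+Z$. The mean value and Poincaré inequalities give
$$\sup_{B(x_j,s)}w_0^2\le Cs^{2-d}\int_{B(x_j,2s)}|\nabla w|^2 .$$
Sum over $j$ and use (5.2). □

### 5.2. From one scale to the next

For the rest of this section, let Assumption 2.4 hold and let $q\ge2$ satisfy (2.2). We suppose that we are in one of two situations:

(a) $D_2=P=\emptyset$; or (b) $q=3$.

By Lemma 3.4, (3.6) holds on all $k$-cones with an exponent $\mu_k>1-(d-k)/q$. Choose $p>q$ so close to $q$ that $\mu_k>1-(d-k)/p$ for all $k$, and in situation (b) also $p<3+\alpha$. Then there is $\delta>0$ with
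$$p\mu_k-k\ge p-d+3\delta\quad\text{for all }k,\qquad\text{and, in (b),}\quad3-d+\alpha(p-2)\ge p-d+3\delta.\tag{5.4}$$

We call a scale $r$ *$\eta$-good at $x$* if $S$ and $D_1$ are $\eta$-conical at $(x,r)$ and one of the following alternatives holds:

(I) $\operatorname{dist}(x,\Lambda)\ge r/\eta$;

(II) $\operatorname{dist}(x,P)\le\eta r$;

(III) $\operatorname{dist}(x,\Lambda)\le\eta r$ and $\operatorname{dist}(x,P)\ge r/\eta$.

In situation (a) only (I) occurs. If all three alternatives fail, then $\operatorname{dist}(x,\Lambda)/r$ or $\operatorname{dist}(x,P)/r$ lies in $(\eta,1/\eta)$. Together with tameness this shows:
$$\text{at each point, at most $N=N(\eta)$ of the scales $2^{-j}$ are not $\eta$-good.}\tag{5.5}$$

For a dyadic cube $Q$ of side $\ell$, let $B_Q$ be the concentric ball of radius $(d+2)\ell$. Put $m(Q)=\operatorname{osc}(u;B_Q)$. If $Q'\subset Q$, then $B_{Q'}\subset B_Q$.

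**Lemma 5.2.** *There are a dyadic number $\rho<1$ and $\eta>0$ with the following property. Let $Q$ be a dyadic cube of side $\ell\le\eta$, and let $u$ be a bounded solution in $B_Q$. Let $\mathcal F$ be a family of dyadic subcubes of $Q$ of side $\rho\ell$, each containing a point of $S\cap\overline\Omega$ at which $\ell$ is $\eta$-good. Then*
$$\sum_{Q'\in\mathcal F}m(Q')^p\le\rho^{p-d+\delta}m(Q)^p .$$

*Proof.* Fix a small dyadic $\rho$. Consider any sequence $Q_n,u_n,\mathcal F_n$ as in the statement, with $\eta_n\to0$ and $m(Q_n)=1$, in which all the good points satisfy the same alternative. We shall prove
$$\limsup_n\sum_{Q'\in\mathcal F_n}m(Q')^p\le C_0\rho^{p-d+2\delta},\tag{5.6}$$
where $C_0$ is independent of $\rho$ and of the sequence. This implies the lemma: choose $\rho$ with $3C_0\rho^\delta<1$, split $\mathcal F$ according to the three alternatives, and argue by contradiction.

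We may assume $|u_n|\le1$. This is automatic if $B_{Q_n}$ meets $D$, and otherwise we subtract a constant. Pass to a subsequence which realizes the upper limit and along which $\mathcal F_n$ has a fixed position in $Q_n$.

Let $x_{n,j}$ be the good points, one in each cube of $\mathcal F_n$. Rescale about $x_{n,1}$ by the side of $Q_n$. Along a further subsequence we obtain a blow-up $\mathfrak B$ and limit points $x_j$, with $x_1=0$. The $x_j$ lie in distinct closed subcubes of side $\rho$ of a unit cube. By Lemma 3.2, the $u_n$ converge to a solution $u$ with $|u|\le1$ in a ball containing all $B(x_j,1)$. The left side of (5.6) is at most
$$\Sigma:=\sum_j\operatorname{osc}\big(u;B(x_j,(2d+4)\rho)\big)^p .$$

Since $\eta_n\to0$, the set $S_\infty$ and the limit of the rescaled sets $D_1$ are invariant under dilations about every $x_j$. Composing dilations about two centers with reciprocal factors produces translations. Hence both sets are invariant under $V=\operatorname{span}\{x_j\}$. These invariances are inherited by $\kappa_\infty$ and $\Omega_\infty$.

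Put $k=\dim V$. There are at most $C\rho^{-k}$ indices $j$, because each of the subcubes meets $V$.

*Case I.* Fix $R$. For large $n$, the set $\partial\Omega_n\cap B_R$ lies in a connected part of $\partial\Omega_n$ which misses the rescaled $\Lambda$. So the limit of the rescaled sets $D_2$ is $\emptyset$ or $\partial\Omega_\infty$. Thus $\mathfrak B$ is a $k$-cone, and (3.6) applies at every $x_j\in V$. By (5.4),
$$\Sigma\le C\rho^{p\mu_k-k}\le C\rho^{p-d+3\delta}.$$

*Case II.* Since $P$ is finite, all $x_j$ coincide, and $k=0$. Whenever $k\le d-3$ in situation (b), the estimates (3.3) and (5.4) give
$$\Sigma\le C\rho^{3-d+\alpha p}\le C\rho^{p-d+3\delta}.\tag{5.7}$$

*Case III.* By (5.7) we may assume $k\ge d-2$. Each $x_j$ is a limit of rescaled points of $\Lambda$. After rescaling, the ball from Assumption 2.4 around the first of these points exhausts $\mathbb R^d$.

We pass to the limit in the description of convex type. The coefficient $\kappa_\infty$ is constant on $\Omega_\infty$, and $\Omega_\infty=J\{y_d>\varphi(y')\}$. Here $\varphi$ is convex and $L$-Lipschitz, and $J$ is linear with $|J|+|J^{-1}|\le C$. Write $x_j=J(y_j,\varphi(y_j))$. There are circular cones $Z_j\subset\mathbb R^{d-1}$ of half-angle $\vartheta$ such that $J$ maps the graph of $\varphi$ over $y_j+Z_j$ into $D_\infty$.

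A boundary point of a set $E'$ cannot be interior to a cone contained in $E'$. In the limit, therefore, no $y_i$ is interior to any $y_j+Z_j$.

Let $V'\subset\mathbb R^{d-1}$ be the projection of $J^{-1}V$. It has dimension $k$ and contains all $y_j$. The invariances of $\Omega_\infty$ say that $\varphi$ is positively homogeneous and that $\varphi(y+l)=\varphi(y)+\varphi(l)$ for $l\in V'$.

Since $k\ge d-2$, the space $V'$ contains a hyperplane of $\mathbb R^{d-1}$, and $\varphi$ is linear on each of the two closed half-spaces $H^\pm$ bounded by it. For either sign, the graphs of $\varphi$ over the sets $y_j+H^\pm$ lie in one hyperplane which does not depend on $j$. Moreover, each $Z_j$ contains a circular cone of half-angle $\vartheta/2$ which lies in $H^+$ or in $H^-$.

Make a linear change of variables which turns the equation into Laplace's equation. Then each $x_j$ is the vertex of a flat circular cone in $D_\infty$ which lies in one of two hyperplanes. The half-angles of these cones are bounded below, and no $x_i$ is relatively interior to any of them.

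Shrink the cones so that their axes belong to a finite net of directions. We can then split the indices into boundedly many classes, the bound being independent of $\rho$, such that within each class:

- the hyperplane and the cone are the same;
- the points lie in a ball of fixed small radius;
- their mutual distances exceed a fixed large multiple of $\rho$.

After a translation and a fixed dilation, Lemma 5.1 applies to each class with $s=C\rho$. We estimate $p-2$ factors of each oscillation by (3.3) and obtain
$$\Sigma\le C\rho^{\alpha(p-2)}\rho^{3-d}\log^2(1/\rho)\le C\rho^{p-d+2\delta}.$$
This proves (5.6). □

### 5.3. The proof of Theorems 2.7 and 2.8

**Proposition 5.3.** *Under the hypotheses of Section 5.2, $(R_p)$ holds.*

*Proof.* Fix $\rho,\eta$ from Lemma 5.2 and $N$ from (5.5). Let $x\in\overline\Omega$, let $r$ be small, and choose a dyadic $\ell\le\eta$ with $r\le\ell<2r$.

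The cubes of generation $0$ are the dyadic cubes of side $\ell$ which meet $B(x,2\ell)$. Their number is bounded, and their balls $B_Q$ lie in $B(x,C_1r)$ with $C_1=C_1(d)$. Let $u$ be a solution in $B(x,2AC_1r)$ with square integrable gradient, and put $M=\operatorname{osc}(u;B(x,C_1r))$.

Let $\mathcal Q_n$ consist of the descendants of side $\rho^n\ell$ which meet $S\cap\overline\Omega$. In each $Q\in\mathcal Q_n$ choose a point of $S\cap\overline\Omega$. Let $I(Q)$ be the set of $i\in\{0,\dots,n-1\}$ for which $\rho^i\ell$ is not $\eta$-good at this point. By (5.5), $I(Q)$ has at most $N$ elements. Hence at most $(n+1)^N$ different sets occur.

Fix one such set $I$. Let $\Sigma_i$ be the sum of $m(\cdot)^p$ over the ancestors in generation $i$ of the cubes with $I(Q)=I$. Lemma 5.2 and the inclusion of the balls give, respectively,
$$\Sigma_{i+1}\le\rho^{p-d+\delta}\Sigma_i\quad(i\notin I),\qquad\Sigma_{i+1}\le\rho^{-d}\Sigma_i\quad(i\in I).$$
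The second estimate is used at most $N$ times. Summing over $I$, we find
$$\sum_{Q\in\mathcal Q_n}m(Q)^p\le C(n+1)^N\rho^{n(p-d+\delta)}M^p.\tag{5.8}$$

Now let
$$G_n=\{y\in\Omega\cap B(x,r):\rho^{n+1}\ell\le\operatorname{dist}(y,S)<\rho^n\ell\}.$$
A point of $S$ nearest to $y\in G_n$ lies in $\overline\Omega$, because $\partial\Omega\subset S$. It therefore belongs to some $Q\in\mathcal Q_n$, and $B(y,\rho^{n+1}\ell)\subset B_Q\cap(\Omega\setminus S)$.

On these balls $\kappa$ has modulus $\omega$. The interior $W^{1,p}$-estimate for continuous coefficients (see [1]), a covering and (5.8) yield
$$\int_{G_n}|\nabla u|^p\le C(\rho^n\ell)^{d-p}\sum_{Q\in\mathcal Q_n}m(Q)^p\le C(n+1)^N\rho^{n\delta}\ell^{d-p}M^p .$$
This is summable in $n$. By the same interior estimate, the points with $\operatorname{dist}(y,S)\ge\ell$ contribute at most $C\ell^{d-p}M^p$. The set $S$ has measure zero. Hence $[\nabla u]_{p,r}\le CM/r$, and (3.4) finishes the proof. □

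*Proof of Theorem 2.7.* Necessity is Proposition 4.1. If (2.2) holds, we are in situation (a). Thus $(R_p)$ holds for some $p>q$, and $q$ is regular by Lemma 3.1. □

*Proof of Theorem 2.8.* Clearly i) implies ii), and ii) implies iii) by Proposition 4.1.

Assume iii). Then (2.2) holds with $q=3$. For $k=d-2$ this is the hypothesis. For $k=d-1$ it follows from Lemma 3.3 iii), and for $k\le d-3$ from $\lambda\ge\alpha>0$. We are thus in situation (b), and $(R_p)$ holds for some $p>3$. Lemma 3.1 and duality give i). □

## 6. Consequences

### 6.1. Bodies made of one material

Let $\kappa$ be continuous on $\overline\Omega$. The cross-section of an edge is then the plane or a single sector, and the coefficient is constant on it. Transform the planar operator linearly into the Laplacian. We call the resulting angle $\theta<2\pi$ of the sector the *opening* of the edge.

By the density condition, $D_\infty$ is a union of faces. We call the edge *mixed* if exactly one of its two faces is Dirichlet. Separation of variables gives the exponent $\min\{1,\pi/(2\theta)\}$ for mixed edges, $\min\{1,\pi/\theta\}$ for the other sectors, and $1$ for the plane.

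**Corollary 6.1.** *Let Assumptions 2.1 and 2.4 hold, and let $\kappa$ be continuous on $\overline\Omega$. Then some $q>3$ is regular if and only if every mixed edge has opening less than $3\pi/2$. If $D$ is tame, all $q\in[8/5,8/3]$ are regular, whatever the openings are.*

*Proof.* The first assertion follows from Theorem 2.8 and Proposition 4.1. For the second, all edge exponents exceed $1/4$, so (2.2) holds for $2\le q\le8/3$. □

**Corollary 6.2.** *Let $\kappa$ be symmetric, elliptic and continuous on $\overline\Omega$. Suppose that $D$ is of convex type in a neighbourhood of every point of $\partial\Omega$. Then there is $q_0>3$ such that all $q\in[q_0',q_0]$ are regular. This applies to every bounded convex domain whose Dirichlet part is, in local graph coordinates of $\partial\Omega$, bounded by a Lipschitz graph.*

*Proof.* By compactness, $\partial\Omega$ is covered by finitely many $C^1$-images of boundaries of convex bodies. Take their union as $S$. The cone property implies the density condition. By Proposition 2.3, Assumptions 2.1 and 2.4 hold with $D_1=P=\emptyset$. All blow-up domains are convex, so all openings are at most $\pi$. Now apply Theorem 2.8. □

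**Example 6.3.** Let $\kappa$ be the identity on the L-shaped prism
$$\Omega=\big((-1,1)^2\setminus([0,1]\times[-1,0])\big)\times(-1,1).$$
For $1/4\le t\le1/2$, let $D$ be the disc $\{x_2=0,\ (x_1-t)^2+x_3^2\le1/16\}$. Both $S=\partial\Omega$ and $D$ are semialgebraic.

For $t>1/4$ every mixed edge has opening $\pi$, so some $q>3$ is regular.

For $t=1/4$ the disc touches the reentrant edge in one point. The blow-up at this point is a mixed edge of opening $3\pi/2$, and no edge has a larger opening. By Theorem 2.7, $q$ is regular exactly for $3/2<q<3$. Yet away from this single point, the exponents along the rim and the reentrant edge are $1/2$ and $2/3$. So it does not suffice to inspect the edges of the body itself.

**Remark 6.4.** By Lemma 3.1, regularity is a local matter. Suppose that near every point of $\overline\Omega$ the triple $(\Omega,D,\kappa)$ coincides with one for which $p>2$ is regular, all triples satisfying Assumption 2.1 i), ii). Then $(R_p)$ holds, and every $q\in(p',p)$ is regular. Hence our theorems can be used on one part of a body and those of [7, 14, 19] on another.

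### 6.2. The state constrained control problem

**Corollary 6.5.** *Let $d=3$, and let Assumptions 2.1 and 2.4 hold. Then [16, Assumption 2.6] is true if and only if every edge has exponent larger than $1/3$.*

*Suppose that this is the case and that $\Gamma$ satisfies [16, Assumption 2.2]. Then, for $q>3$ close to $3$ and $r>2q/(q-3)$, the operator $\partial_t-\nabla\cdot\kappa\nabla$ is an isomorphism from*
$$\{y\in W^{1,r}(0,T;W^{-1,q}_\Gamma)\cap L^r(0,T;W^{1,q}_\Gamma):y(0)=0\}$$
*onto $L^r(0,T;W^{-1,q}_\Gamma)$. This space embeds into a Hölder space on $\Omega\times(0,T)$.*

*Proof.* The first assertion is Theorem 2.8. It identifies the domain of $-\nabla\cdot\kappa\nabla$ in $W^{-1,q}_\Gamma$ as $W^{1,q}_\Gamma$. The isomorphism is then the maximal parabolic regularity stated in [16, Proposition 2.10]. The embedding is [16, (2.5), (2.6)]. □

For bodies with these properties, the optimality conditions in [16, Theorems 3.7 and 4.2] are therefore available under their remaining hypotheses.

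## 7. Appendix

We prove Proposition 2.3 by means of the following test.

**Lemma 7.1.** *Let $E$ be closed. Suppose there is $M$ such that, for all $x,y\in\mathbb R^d$ and $c>0$, the set*
$$\{r>0:\operatorname{dist}(x+ry,E)<cr\}\tag{7.1}$$
*has at most $M$ components. Then $E$ is tame.*

*Proof.* Fix $\eta>0$. There are a finite set $Y$ and $\tau>0$ such that every closed set $F$ with
$$|\delta_{sF}(y)-\delta_F(y)|\le\tau\qquad\text{for all }y\in Y,\ s\in[1,2]$$
lies within distance $\eta$ of a cone. Otherwise, let $Y$ exhaust a countable dense set and let $\tau\to0$. A limit of counterexamples would be a cone, which is a contradiction.

Now fix $x$ and put
$$g_y(r)=\delta_{E_{x,r}}(y)=\min\{1,\operatorname{dist}(x+ry,E)/r\}.$$
If $E$ is not $\eta$-conical at $(x,2^{-j})$, then some $g_y$ with $y\in Y$ varies by more than $\tau$ on $[2^{-j-1},2^{-j}]$. So it takes values on both sides of a level $c\in(0,1)\cap\frac\tau2\mathbb Z$. The interior of the interval then contains a boundary point of the set (7.1). There are at most $2M\cdot\#Y\cdot2/\tau$ such points. □

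*Proof of Proposition 2.3.* If $E$ is convex, (7.1) is an interval.

If $E$ is the boundary of a convex set, then $\operatorname{dist}(\cdot,E)=|b|$, where the signed distance $b$ is convex. So (7.1) is the interval $\{b(x+ry)-cr<0\}$ with the interval $\{b(x+ry)+cr\le0\}$ removed. It has at most two components.

If $E$ is semialgebraic, the sets (7.1) form a semialgebraic family. Their numbers of components are then uniformly bounded [23, Chapter 3]. Thus Lemma 7.1 applies in all three cases.

Let $\Phi$ be a $C^1$-diffeomorphism defined near a compact tame set $E$. Uniformly for $x$ in a compact neighbourhood of $E$,
$$\mathfrak d\big(\Phi(E)_{\Phi(x),r},\,D\Phi(x)E_{x,r}\big)\to0\qquad(r\to0).$$
The maps $D\Phi(x)$ preserve cones and act equicontinuously on closed sets. At all remaining centers, the rescalings of $\Phi(E)$ tend uniformly to $\emptyset$. Hence $\Phi(E)$ is tame. Finite unions of tame sets are tame because $\delta_{E\cup F}=\min\{\delta_E,\delta_F\}$.

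It remains to check porosity. Boundaries of convex sets, including convex sets without interior, are porous because of their supporting hyperplanes. A semialgebraic set without interior lies in the zero set of a nonzero polynomial. Rescale a given ball to $B_1$, and normalize the polynomial to have maximum modulus $1$ on $\overline{B_{1/2}}$. Its gradient on $B_1$ is then bounded in terms of $d$ and the degree, so it has no zero in some ball of fixed radius. Finally, porosity is preserved by the maps $\Phi_i$ and by finite unions. □

## References

[1] L. A. CAFFARELLI AND I. PERAL, *On $W^{1,p}$ estimates for elliptic equations in divergence form*, Comm. Pure Appl. Math., 51 (1998) pp. 1–21.

[2] J. CHEEGER AND A. NABER, *Lower bounds on Ricci curvature and quantitative behavior of singular sets*, Invent. Math., 191 (2013) pp. 321–339.

[3] J. CHOI, H. DONG AND Z. LI, *Optimal regularity for a Dirichlet-conormal problem in Reifenberg flat domain*, Appl. Math. Optim., 83 (2021); arXiv:1904.00545.

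[4] M. DAUGE, *Neumann and mixed problems on curvilinear polyhedra*, Integral Equations Operator Theory, 15 (1992) pp. 227–261.

[5] K. DISSER, H.-C. KAISER AND J. REHBERG, *Optimal Sobolev regularity for linear second-order divergence elliptic operators occurring in real-world problems*, SIAM J. Math. Anal., 47 (2015) pp. 1719–1746.

[6] H. DONG AND Z. LI, *The Dirichlet-conormal problem with homogeneous and inhomogeneous boundary conditions*, Comm. Partial Differential Equations, 46 (2021); arXiv:2003.10980.

[7] J. ELSCHNER, J. REHBERG AND G. SCHMIDT, *Optimal regularity for elliptic transmission problems including $C^1$ interfaces*, Interfaces Free Bound., 9 (2007) pp. 233–252.

[8] A. F. M. TER ELST AND J. REHBERG, *Hölder estimates for second-order operators on domains with rough boundary*, Adv. Differential Equations, 20 (2015) pp. 299–360.

[9] K. GRÖGER, *A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations*, Math. Ann., 283 (1989) pp. 679–687.

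[10] R. HALLER-DINTELMANN, W. HÖPPNER, H.-C. KAISER, J. REHBERG AND G. M. ZIEGLER, *Optimal elliptic Sobolev regularity near three-dimensional multi-material Neumann vertices*, Funct. Anal. Appl., 48 (2014) pp. 208–222.

[11] R. HALLER-DINTELMANN, H.-C. KAISER AND J. REHBERG, *Elliptic model problems including mixed boundary conditions and material heterogeneities*, J. Math. Pures Appl., 89 (2008) pp. 25–48.

[12] D. HÖMBERG, C. MEYER, J. REHBERG AND W. RING, *Optimal control for the thermistor problem*, SIAM J. Control Optim., 48 (2010) pp. 3449–3481.

[13] F. HOPPE AND I. NEITZEL, *Optimal control of quasilinear parabolic PDEs with state-constraints*, SIAM J. Control Optim., 60 (2022) pp. 330–354.

[14] D. JERISON AND C. E. KENIG, *The inhomogeneous Dirichlet problem in Lipschitz domains*, J. Funct. Anal., 130 (1995) pp. 161–219.

[15] V. A. KONDRAT'EV, *Boundary value problems for elliptic equations in domains with conical or angular points*, Trudy Moskov. Mat. Obshch., 16 (1967) pp. 209–292.

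[16] K. KRUMBIEGEL AND J. REHBERG, *Second order sufficient optimality conditions for parabolic optimal control problems with pointwise state constraints*, WIAS Preprint 1700, Berlin, 2012.

[17] V. MAZ'YA, J. ELSCHNER, J. REHBERG AND G. SCHMIDT, *Solutions for quasilinear nonsmooth evolution systems in $L^p$*, Arch. Ration. Mech. Anal., 171 (2004) pp. 219–262.

[18] V. MAZ'YA AND J. ROSSMANN, *Elliptic Equations in Polyhedral Domains*, American Mathematical Society, Providence, 2010.

[19] I. MITREA AND M. MITREA, *The Poisson problem with mixed boundary conditions in Sobolev and Besov spaces in non-smooth domains*, Trans. Amer. Math. Soc., 359 (2007) pp. 4143–4182.

[20] G. SAVARÉ, *Regularity and perturbation results for mixed second order elliptic problems*, Comm. Partial Differential Equations, 22 (1997) pp. 869–899.

[21] Z. SHEN, *Bounds of Riesz transforms on $L^p$ spaces for second order elliptic operators*, Ann. Inst. Fourier, 55 (2005) pp. 173–197.

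[22] J. L. TAYLOR, K. A. OTT AND R. M. BROWN, *The mixed problem in Lipschitz domains with general decompositions of the boundary*, Trans. Amer. Math. Soc., 365 (2013); arXiv:1111.1468.

[23] L. VAN DEN DRIES, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.
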